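# Curvature-free risk bounds for the kernel classifier on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Summary:** The kernel rule of Loubes and Pelletier divides each weight by the volume density of the manifold, which is small where geodesics focus. We ask how large the weights can be when nothing is known about the curvature. On every closed manifold of dimension $d\ge2$ and for every bandwidth, their tail decays with exponent $1/(d-1)$. Below half the injectivity radius the exponent doubles, up to a logarithm. Both exponents are optimal. We deduce risk bounds whose constants do not depend on the manifold. The worst-case stochastic error is of order $N^{-1/d}$ in the effective sample size $N$, with an extra logarithm when $d=2$. For small bandwidths, the Euclidean order $N^{-1/2}$ holds if $d=2$, holds up to a logarithm if $d=3$, and fails if $d\ge5$.

*AMS subject classification:* Primary 62G20, 62H30; Secondary 53C22.

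*Key words and phrases:* Classification, kernel rule, volume density, Jacobi fields, injectivity radius.

## 1 Introduction

Pelletier (2005) carried kernel smoothing to a closed Riemannian manifold by dividing a radial kernel by the volume density $\theta_p(q)$. For bandwidths below the injectivity radius, the result is a probability density in each of its two arguments. Loubes and Pelletier (2008) proved that the associated classification rule is strongly consistent when $h_n\to0$ and $nh_n^d\to\infty$. Their proof replaces $1/\theta$ by its supremum and its infimum, which requires control of the curvature. Later analyses of kernel methods concern a fixed manifold, or assume quantitative regularity such as a lower bound on the reach or heat kernel estimates (Cleanthous et al., 2020; Wu and Wu, 2020; Berenfeld and Hoffmann, 2021; Bae and Polonik, 2026).

Geometers have found several estimates that need no curvature. The injectivity radius bounds from below the total volume (Berger, 1980) and the volume of balls (Croke, 1980, 1984), and sharp bounds for individual balls appear in the recent preprint [5]. For a Lipschitz regression function, this is enough to treat rules whose risk is governed by covering numbers (Kulkarni and Posner, 1995). However, lower bounds on the integral of $\theta$ do not prevent $\theta$ from being very small on a large set. Kwong (2022) controls the mean of $\log\theta$, but from above. To our knowledge, no curvature-free bound is available for the large values of $1/\theta$, or for the risk of a procedure that uses this weight.

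The aim of this paper is to determine how much the volume correction can cost on an arbitrary manifold. The main tool is an inequality for the Jacobi equation. Along any geodesic of length $\ell$, the pairs of times that bound a minimizing arc with Jacobian at most $\delta^{d-1}$ form a set of area at most $2\pi(d-1)\delta\ell$, whatever the curvature. Averaging over the geodesic flow turns this into a tail bound for the weights, and then into a risk bound.

Section 2 fixes the notation and defines the kernel for all bandwidths. Section 3 states the upper bounds and the examples that limit them. The proofs are gathered in Section 4.

## 2 Notation and definitions

Let $(M,g)$ be a connected closed Riemannian manifold of dimension $d\ge2$, and put $m=d-1$. We write $d_g$, $v_g$ and $\mathrm{inj}_g(M)$ for its distance, volume measure and injectivity radius, and $c_m$ for the volume of the unit $m$-sphere. The standard facts used below can be found in Chavel (1993).

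Let $\sigma$ be the Liouville measure on the unit tangent bundle $SM$, normalized so that it projects to $v_g$. It is invariant under the geodesic flow. For $v\in SM$, let $\gamma_v$ be the geodesic with initial velocity $v$, and let $\mathrm{cut}(v)$ be its cut time.

In a parallel orthonormal frame of $\dot\gamma_v^\perp$, the Jacobi equation reads $A''+RA=0$, where $R(t)$ is a symmetric $m\times m$ matrix. Let $t\mapsto A(s,t)$ be the matrix solution with value $0$ and derivative $I$ at $t=s$. Constancy of the Wronskian gives $A(t,s)=-A(s,t)^\top$. We set
$$J_v(s,t)=|\det A(s,t)|^{1/m}.$$
If $p=\gamma_v(0)$ and $q=\gamma_v(r)$ with $0<r<\mathrm{cut}(v)$, then $\theta_p(q)=\theta_q(p)=(J_v(0,r)/r)^m$. For measurable $\Phi\ge0$, polar coordinates give
$$\iint\Phi\,dv_g\,dv_g=c_m\int_{SM}\int_0^{\mathrm{cut}(v)}\Phi\big(\gamma_v(0),\gamma_v(r)\big)\,J_v(0,r)^m\,dr\,\sigma(dv).\tag{2.1}$$

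Fix a bounded measurable $K:\mathbb R_+\to\mathbb R_+$ that vanishes outside $[0,1]$ and satisfies $\int_{\mathbb R^d}K(\|u\|)\,du=1$. For any $h>0$, define the symmetric kernel
$$K_h(p,q)=\frac1{\theta_p(q)}\,\frac1{h^d}\,K\Big(\frac{d_g(p,q)}h\Big)\tag{2.2}$$
when $q$ is outside the cut locus of $p$, and put $K_h(p,q)=0$ otherwise. For $h<\mathrm{inj}_g(M)$ this is the kernel of Pelletier (2005).

Its mass $D_h(p)=\int K_h(p,q)\,v_g(dq)$ is at most $1$. It is at least the proportion of geodesics from $p$ that minimize up to length $h$. In particular, $D_h\equiv1$ when $h\le\mathrm{inj}_g(M)$.

Throughout, $C$ and $c$ denote positive constants that **depend only on $d$ and $K$**.

## 3 Kernel classification rule

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in M\times\{0,1\}$. Let $\mu$ be the law of $X$ and $\eta(p)=\mathbb P(Y=1\mid X=p)$. The kernel rule is
$$g_n=\mathbf 1_{\{\phi_n>0\}},\qquad \phi_n(p)=\frac1n\sum_{i=1}^n(2Y_i-1)K_h(p,X_i).$$
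We write $L(g_n)$ for its error probability given the sample, and $L^\star$ for the Bayes risk.

Except in Proposition 3.4, we assume that $\mu$ has a Lipschitz density $f$ with respect to $v_g$, and that $\phi=(2\eta-1)f$ is Lipschitz. Only the $L^1(v_g)$ norms of their gradients will enter the bounds. Put
$$U=\{f>0\},\qquad V=v_g(U),\qquad \tau=1+h\|\nabla f\|_1,\qquad N=\frac{nh^d}{V}.$$
The number $N$ is the effective sample size. The large weights are measured by
$$Q(x)=\mathbb E\int_MK_h(p,X)\,\mathbf 1\{h^dK_h(p,X)>x\}\,v_g(dp)\le1 .$$
On a flat manifold, $Q(x)=0$ for $x\ge\sup K$.

**Theorem 3.1** *Let $x>0$.*

*(a) For every $h>0$, we have $Q(x)\le C\tau x^{-1/(d-1)}$.*

*(b) If $h\le\mathrm{inj}_g(M)/2$, then $Q(x)\le C\tau x^{-2/(d-1)}\log(2+x+Vh^{-d})$.*

*(c) If $h\le\mathrm{inj}_g(M)/2$, then*
$$\mathbb E\int_MK_h(p,X)^{d/(d-1)}\,v_g(dp)\le\frac\pi2\,\tau\,h^{-d/(d-1)}\int_{\mathbb R^d}K(\|u\|)^{d/(d-1)}\,du .$$

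The right-hand side in (c) is $\pi\tau/2$ times the Euclidean value. Next, define the stochastic error and the rate function
$$\Delta_n=\mathbb E\int_U|\phi_n-\mathbb E\phi_n|\,dv_g,\qquad 
\psi_d(N)=\begin{cases}(\log N/N)^{1/2},&d=2,\\ N^{-1/d},&d\ge3.\end{cases}$$

**Theorem 3.2** *Suppose that $N\ge2$. For every $\lambda\in(0,1]$,*
$$\mathbb EL(g_n)-L^\star\le\mu(D_h<\lambda)+\lambda^{-1}\big(h\|\nabla\phi\|_1+\Delta_n\big).\tag{3.1}$$
*For $\varepsilon>0$, the same bound with $\Delta_n+\varepsilon$ in place of $\Delta_n$ holds for $L(g_n)-L^\star$ with probability at least $1-e^{-n\varepsilon^2/2}$. Moreover:*

*(a) For every $h>0$, we have $\Delta_n\le C\tau\psi_d(N)$.*

*(b) If $h\le\mathrm{inj}_g(M)/2$, then*
$$\Delta_n\le\begin{cases}C\tau N^{-1/2},&d=2,\\ C\tau N^{-2/(d+1)}\log(n+N),&d\ge3.\end{cases}$$

When $h\le\mathrm{inj}_g(M)$, take $\lambda=1$, and the first term of (3.1) disappears. Consider all manifolds with a given lower bound on the injectivity radius, and all distributions with given upper bounds on $V$, $\|\nabla f\|_1$ and $\|\nabla\phi\|_1$. The conditions $h_n\to0$ and $nh_n^d\to\infty$ of Loubes and Pelletier then give consistency uniformly over this class.

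With $h_n=n^{-1/(d+2)}$, the excess risk over the class is $O(n^{-1/4})$ for $d=2$ and $O(n^{-1/5}\log n)$ for $d=3$. These powers of $n$ are the minimax ones for Lipschitz regression functions in flat space (Yang, 1999). The theorem also applies to manifolds with a tiny injectivity radius, provided most geodesics of length $h$ issued from $X$ are minimizing.

For the lower bounds, assume that $\inf_{[0,a]}K>0$ for some $a\in(0,1]$, fixed along with $K$. Loubes and Pelletier make this assumption with $a=1/2$.

**Theorem 3.3** *Let $h=\pi/a$ and $n\ge C$.*

*(a) Let $\mu$ be uniform on the unit sphere. Then $Q(x)\ge cx^{-1/(d-1)}$ for all $x\ge1$. For a suitable constant function $\eta$, both $\Delta_n$ and $\mathbb EL(g_n)-L^\star$ are at least $c\,\psi_d(N)$.*

*(b) For every $i_0\ge2h$ there are a closed manifold with $\mathrm{inj}_g(M)\ge i_0$ and a Lipschitz density with $c\le V\le C$ and $\tau\le C$, such that*
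$$Q(x)\ge cx^{-2/(d-1)}\qquad\text{for }1\le x\le c\,n^{(d-1)/d}.$$
*For a suitable constant function $\eta$, both $\Delta_n$ and $\mathbb EL(g_n)-L^\star$ are at least $cN^{-2/d}$.*

Thus both tail exponents of Theorem 3.1 are optimal, and so is the rate in Theorem 3.2(a). For the uniform kernel, $a=1$ and that rate is already attained at $h=\mathrm{inj}_g(M)$. Since $\eta$ is constant in these examples, the whole excess risk comes from fluctuations.

Part (b) shows that the order $N^{-1/2}$ fails for $d\ge5$, however small $h/\mathrm{inj}_g(M)$ is. Note also that
$$h^d\,\mathbb E\int_M K_h(p,X)^2\,v_g(dp)=\int_0^\infty Q(x)\,dx .$$
This is the leading factor in the integrated variance of Pelletier's density estimator. By Theorems 3.1(c) and 3.3(b), for $h\le\mathrm{inj}_g(M)/2$ it can be bounded in terms of $\tau$ and $Vh^{-d}$ if and only if $d=2$.

One gap remains. For $d\ge4$ and $h\le\mathrm{inj}_g(M)/2$, the best exponent of $1/N$ in $\Delta_n$, up to logarithms, lies between $2/(d+1)$ and $2/d$. We have not determined it.

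Finally, some regularity of $\mu$ is needed for any curvature-free guarantee.

**Proposition 3.4** *For all $n\ge1$ and $0<h\le\pi/2$, there are a closed manifold with $\mathrm{inj}_g(M)\ge\pi$ and volume at most $2(2\pi)^d$, and a singular law $\mu$, such that $\mathbb EL(g_n)-L^\star\ge1/9$ when $\eta\equiv3/4$.*

## 4 Proofs

Section 4.1 contains the inequalities along a single geodesic, and Section 4.2 three auxiliary lemmas. The results of Section 3 are proved in Sections 4.3 to 4.6. Lebesgue measure is denoted by $|\cdot|$.

### 4.1 Focusing along a geodesic

We fix $v\in SM$ and drop it from the notation. Let $\mathcal D$ be the set of pairs $s<t$ with $t-s<\mathrm{cut}(\dot\gamma(s))$. For such a pair, no two points of $\gamma|_{[s,t]}$ are conjugate.

**Lemma 4.1** *Let $A$ and $G$ be real $m\times m$ matrices, with $G$ invertible and $G^{-1}A$ symmetric. Let $\delta>0$. If $|\det A|\le\delta^m$, then*
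$$\operatorname{tr}\big[(AA^\top+\delta^2GG^\top)^{-1}\big]+\operatorname{tr}\big[(A^\top A+\delta^2G^{-1}G^{-\top})^{-1}\big]\ge\delta^{-2}.$$

**Proof:** Put $S=G^{-1}A$, and write $G=OP$ with $O$ orthogonal and $P$ symmetric positive definite. The matrix $O^\top A=PS$ is similar to $P^{1/2}SP^{1/2}$, so its eigenvalues are real. Their product has modulus at most $\delta^m$. Hence $PSx=\alpha x$ for some real unit vector $x$ and some $|\alpha|\le\delta$.

Let $z=G^{-\top}x=OP^{-1}x$. Then $\|Ax\|=|\alpha|$, $G^\top z=x$ and $A^\top z=Sx=\alpha P^{-1}x$. Therefore
$$z^\top(AA^\top+\delta^2GG^\top)z=\alpha^2\|z\|^2+\delta^2,\qquad x^\top(A^\top A+\delta^2G^{-1}G^{-\top})x=\alpha^2+\delta^2\|z\|^2 .$$
Both numbers are at most $\delta^2(1+\|z\|^2)$. A positive definite matrix $H$ satisfies $\operatorname{tr}H^{-1}\ge\|y\|^2/(y^\top Hy)$ for every $y\ne0$. Apply this with $y=z$ and with $y=x$, and add. □

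The next lemma combines this inequality with the classical monotonicity of the matrix Prüfer angle (see Atkinson, 1964). Each pair of times with a small Jacobian is charged to its two endpoints, and the angle limits the total charge on any endpoint.

**Lemma 4.2** *For every bounded interval $\mathcal I$ and every $\delta>0$,*
$$\big|\{(s,t)\in\mathcal I^2\cap\mathcal D:\ J(s,t)\le\delta\}\big|\le2\pi m\,\delta\,|\mathcal I|.$$

**Proof:** Let $B=A(0,\cdot)$. It is invertible outside a discrete set of times, and $B'B^{-1}$ is symmetric where defined. For $s$ outside this set, put
$$G(s,t)=B(t)B(s)^{-1},\qquad H(s,t)=A(s,t)A(s,t)^\top+\delta^2G(s,t)G(s,t)^\top .$$

Fix such an $s$, and regard $A$, $G$ and $H$ as functions of $t$. The matrix $\begin{pmatrix}G&A\\G'&A'\end{pmatrix}$ is symplectic at $t=s$, hence for all $t$. This gives
$$GA^\top=AG^\top,\qquad A^\top A'=A'^\top A,\qquad A'^\top G-A^\top G'=I.$$
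On any interval where $A$ is invertible, it follows that $T=A^{-1}G$ is symmetric and that $T'=-A^{-1}A^{-\top}$. Since $H=A(I+\delta^2T^2)A^\top$, we obtain
$$\frac d{dt}\operatorname{tr}\arctan(\delta T)=\delta\operatorname{tr}\big[(I+\delta^2T^2)^{-1}T'\big]=-\delta\operatorname{tr}H^{-1}.$$
The function $\operatorname{tr}\arctan(\delta T)$ takes values in $(-m\pi/2,m\pi/2)$. Over such an interval, therefore,
$$\int\operatorname{tr}H(s,t)^{-1}\,dt\le\frac{\pi m}{\delta}.\tag{4.1}$$

Now $A(t,s)=-A(s,t)^\top$ and $G(t,s)=G(s,t)^{-1}$. By Lemma 4.1, for almost every $(s,t)\in\mathcal D$,
$$\mathbf 1\{J(s,t)\le\delta\}\le\delta^2\operatorname{tr}H(s,t)^{-1}+\delta^2\operatorname{tr}H(t,s)^{-1}.$$
For fixed $s$, the times $t$ with $(s,t)\in\mathcal D$ lie in one interval on which $A(s,\cdot)$ is invertible. By (4.1), the first term has integral at most $\pi m\delta|\mathcal I|$ over $\mathcal I^2\cap\mathcal D$. The second term is treated in the same way, with $t$ fixed. □

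More can be said when a longer arc has no conjugate points.

**Lemma 4.3** *Suppose that $\mathrm{inj}_g(M)\ge2$.*

*(i) For $0<r<1$, we have $\int_{-r}^0J(s,s+r)^{-1}\,ds\le\pi/2$.*

*(ii) Let $E\subset(-1,0)$ be a Borel set, and put $W=\iint_{E^2\cap\{s<t\}}J(s,t)^m\,ds\,dt$. For $0<\delta\le1$,*
$$\big|\{(s,t)\in E\times(0,1):J(s,t)\le\delta\}\big|\le\delta^2\Big(3+12\log\frac1\delta+2\log(1+W)\Big).$$

**Proof:** We begin with the scalar reduction used by Berger and Kazdan (Besse, 1978, Appendices D and E). The solution $B=A(-1,\cdot)$ is invertible on $(-1,1)$. Reduction of order gives
$$A(s,t)=B(t)\Big(\int_s^tB^{-1}B^{-\top}\Big)B(s)^\top .$$
Put $F(t)=\int_0^t|\det B|^{-2/m}$. By Minkowski's determinant inequality,
$$\frac1{J(s,t)}\le\frac{\sqrt{F'(s)F'(t)}}{F(t)-F(s)},\qquad-1<s<t<1.\tag{4.2}$$

(i) On $(-r,0)$, the functions $x(s)=-F(s)$ and $y(s)=F(s+r)$ are positive, with $x'<0<y'$. By (4.2) and the inequality of arithmetic and geometric means,
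$$\frac1{J(s,s+r)}\le\frac{\sqrt{-x'y'}}{x+y}\le\frac{xy'-x'y}{2\sqrt{xy}\,(x+y)}=\frac d{ds}\arctan\sqrt{\frac yx}.$$
Integration gives the claim.

(ii) We may assume that $|E|>2\delta^2$. Choose $s_0<s_1$ so that $E_0=E\cap(-1,s_0)$ and $E_1=E\cap(s_1,0)$ both have measure $\delta^2$. Put $a_j=-F(s_j)$, so that $a_0>a_1>0$.

The pairs with $s\in E_0\cup E_1$ contribute at most $2\delta^2$. By Markov's inequality and (4.2), the others contribute at most
$$\delta^2\int_{s_0}^{s_1}\!\int_0^1J^{-2}\,dt\,ds\le\delta^2\int_{a_1}^{a_0}\!\int_0^\infty\frac{dy\,dx}{(x+y)^2}=\delta^2\log\frac{a_0}{a_1}.$$
To bound this ratio, apply Jensen's inequality and (4.2) on $E_0\times E_1$:
$$\delta^4\Big(\frac W{\delta^4}\Big)^{-2/m}\le\iint_{E_0\times E_1}J^{-2}\le\int_0^{a_1}\!\int_{a_0}^\infty\frac{dx\,dy}{(x-y)^2}\le\frac{a_1}{a_0-a_1}.$$
Hence $a_0/a_1\le1+\delta^{-4-8/m}W^{2/m}\le2\delta^{-12}(1+W)^2$, which proves (ii). □

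### 4.2 Auxiliary results

The first lemma is the usual application of Liouville's theorem to averages along geodesics (compare Croke, 1980; Sunada, 1981).

**Lemma 4.4** *For a Lipschitz function $u$ on $M$ and a bounded interval $\mathcal I$,*
$$\int_{SM}\int_{\mathcal I}|(u\circ\gamma_v)'(t)|\,dt\,\sigma(dv)\le|\mathcal I|\,\|\nabla u\|_1 .$$

**Proof:** By Rademacher's theorem and the invariance of $\sigma$, the integrand is at most $\|\nabla u(\gamma_v(t))\|$ for almost every $(v,t)$. For each $t$, this bound has $\sigma$-integral $\|\nabla u\|_1$. □

The next construction follows Gulliver (1975). We give the proof because we need caps arbitrarily close to a hemisphere.

**Lemma 4.5** *For $0<\rho<\pi/2$ and $i_0>0$, there is a closed $d$-manifold with injectivity radius at least $i_0$ that contains an isometric copy of the open cap of radius $\pi/2-\rho$ in the unit sphere.*

**Proof:** Put $b=(\pi-\rho)/2$ and $k=\tan b$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\cos\rho]$ and to $1$ on $[\sin b,\infty)$. In polar coordinates on $\mathbb R^d$, consider the complete metric
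$$\tilde g=\frac{dw^2}{\Psi(w)}+w^2g_{S^m},\qquad\Psi(w)=1-w^2+(1+k^2)\chi(w)w^2>0 .$$
The region $\{w<\cos\rho\}$ is the required cap. The region $\{w\ge\sin b\}$ is the complement of a ball in the hyperbolic space of curvature $-k^2$. All sectional curvatures lie between $-\Psi'/(2w)$ and $(1-\Psi)/w^2$, so they are at most $1$.

Along a unit-speed geodesic, Clairaut's relation gives $\dot w^2=\Psi(w)(1-w_0^2/w^2)$ for some constant $w_0\ge0$. Thus $w$ decreases to $w_0$ and then increases. Since $\Psi\ge1-w^2$, the time spent in $\{w\le\sin b\}$ is at most the length of a chord of the spherical cap of radius $b$, hence at most $2b$.

After a shift of time, the curvatures along the geodesic are therefore at most $\kappa(t)$, where $\kappa=1$ on $[-b,b]$ and $\kappa=-k^2$ elsewhere. The equation $u''+\kappa u=0$ has a positive $C^1$ solution, equal to $\cos t$ on $[-b,b]$ and to $e^{-k(|t|-b)}\cos b$ elsewhere. Suppose that a nonzero normal Jacobi field, of norm $y$, vanished at two times. Its index form between these times would give
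$$0\ge\int(y'^2-\kappa y^2)=\int u^2\big((y/u)'\big)^2>0 .$$
So $\tilde g$ has no conjugate points. As $\mathbb R^d$ is simply connected, all its exponential maps are diffeomorphisms.

Closed manifolds of curvature $-k^2$ exist in every dimension. By residual finiteness of their fundamental groups, they have finite covers of arbitrarily large injectivity radius. In such a cover, replace one hyperbolic ball by the region $\{w\le\sin b\}$. If the injectivity radius of the cover is large enough, every ball of radius $i_0$ in the resulting manifold is isometric to a ball of that radius in $(\mathbb R^d,\tilde g)$ or in hyperbolic space. □

**Lemma 4.6** *Suppose that $f\le b$. Let $\Sigma\subset U$, $u>0$ and $\beta>0$ be such that*
$$\mathbb P\Big(\sum_{i=1}^nK_h(p,X_i)^2\ge u^2\Big)\ge\beta\qquad\text{for all }p\in\Sigma .$$
*Assume that $\varepsilon=\beta u/(200\,bn)\le1$, and let $\eta\equiv(1+\varepsilon)/2$. Then*
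$$\mathbb EL(g_n)-L^\star\ge\frac{\beta\varepsilon}{20}\,\mu(\Sigma),\qquad\Delta_n\ge\frac{\beta u}{80\,n}\,v_g(\Sigma).$$

**Proof:** Fix $p\in\Sigma$ and put $w_i=K_h(p,X_i)$. Realize $2Y_i-1$ as $\max(\xi_i,2\zeta_i-1)$, which is at most $\xi_i+2\zeta_i$. Here the $\xi_i$ are uniform signs and the $\zeta_i$ are Bernoulli variables of mean $\varepsilon$, all independent of each other and of the $X_i$.

Given the $X_i$, the fourth moment of $\sum w_i\xi_i$ is at most $3(\sum w_i^2)^2$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P\Big(\sum w_i\xi_i\le-\frac u2\Big)\ge\frac{3\beta}{32}.$$
Since $\mathbb Ew_i\le bD_h(p)\le b$, Markov's inequality gives $\mathbb P(2\sum w_i\zeta_i\ge u/4)\le\beta/25$. Hence $\phi_n(p)\le-u/(4n)$ with probability at least $\beta/20$. Both claims follow, because $\mathbb EL(g_n)-L^\star=\varepsilon\,\mathbb P(g_n(X)=0)$ and $\mathbb E\phi_n\ge0$. □

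### 4.3 Proof of Theorem 3.1

The statements are invariant under rescaling of the metric, so we take $h=1$. Put $\bar K=\sup K$ and $f^*(v)=\max_{[-1,0]}f\circ\gamma_v$. Lemma 4.4 gives
$$1\le\tau^*:=\int f^*\,d\sigma\le\tau .$$
For $x>0$, let $\delta=(\bar K/x)^{1/m}$. The weight at $\gamma_v(r)$ is $K(r)r^m/J_v(0,r)^m$, and it can exceed $x$ only if $J_v(0,r)\le\delta$. By (2.1) and the symmetry of the kernel,
$$Q(x)\le c_m\bar K\int_{SM}f(\gamma_v(0))\int_0^{1\wedge\mathrm{cut}(v)}r^m\,\mathbf 1\{J_v(0,r)\le\delta\}\,dr\,\sigma(dv).\tag{4.3}$$

(a) Bound $r^m$ by $1$. By invariance of $\sigma$, we may replace $v$ by $\dot\gamma_v(s)$ and average over $s\in(-1,0)$. Lemma 4.2 with $\mathcal I=[-1,1]$ then yields
$$Q(x)\le c_m\bar K\cdot4\pi m\delta\int f^*\,d\sigma\le4\pi m\,c_m\bar K^{d/m}\,\tau\,x^{-1/m}.$$

(b) If $\delta>1$, the claim follows from $Q\le1$. Otherwise, bound $r^m$ by $r=\int_{-r}^0ds$ in (4.3), and replace $v$ by $\dot\gamma_v(s)$. This gives
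$$Q(x)\le c_m\bar K\int_{SM}\int_{-1}^0\int_0^1f(\gamma_v(s))\,\mathbf 1\{J_v(s,t)\le\delta\}\,dt\,ds\,\sigma(dv).$$
Write $f=\int_0^\infty\mathbf 1_{U_y}\,dy$ with $U_y=\{f>y\}$. We apply Lemma 4.3(ii) to the sets
$$E_{v,y}=\{s\in(-1,0):\gamma_v(s)\in U_y\},$$
and call $W_{v,y}$ the corresponding integrals. These sets are empty outside $\Omega=\{(v,y):0<y<f^*(v)\}$, which has measure $\tau^*$. Therefore
$$Q(x)\le c_m\bar K\delta^2\int_\Omega\Big(3+12\log\frac1\delta+2\log(1+W_{v,y})\Big)\,\sigma(dv)\,dy.\tag{4.4}$$

By invariance of $\sigma$ and (2.1),
$$\int W_{v,y}\,\sigma(dv)\le\frac{v_g(U_y)^2}{c_m}\le\frac{V\,v_g(U_y)}{c_m}.$$
Since $\int_0^\infty v_g(U_y)\,dy=1$, we have $\int_\Omega W_{v,y}\le V/c_m$. Jensen's inequality and $1\le\tau^*\le\tau$ now give
$$\int_\Omega\log(1+W_{v,y})\le\tau\log(1+V/c_m).$$
Inserting this in (4.4) proves (b).

(c) By (2.1), the left-hand side equals
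$$c_m\int_0^1K(r)^{d/m}r^m\int_{SM}\frac{r\,f(\gamma_v(0))}{J_v(0,r)}\,\sigma(dv)\,dr .$$
By invariance of $\sigma$ and Lemma 4.3(i), the inner integral is
$$\int_{SM}\int_{-r}^0\frac{f(\gamma_v(s))}{J_v(s,s+r)}\,ds\,\sigma(dv)\le\frac\pi2\,\tau .\qquad\square$$

### 4.4 Proof of Theorem 3.2

Again we take $h=1$, so that $N=n/V$. The classifier $g^\star=\mathbf 1_{\{\phi>0\}}$ is a Bayes rule, and
$$L(g_n)-L^\star=\int_U|\phi|\,\mathbf 1\{g_n\ne g^\star\}\,dv_g$$
(Devroye et al., 1996, Theorem 2.2). Where $g_n\neq g^\star$, we have $D_1|\phi|\le|\phi_n-D_1\phi|$. Since $|\phi|\le f$, it follows that
$$L(g_n)-L^\star\le\mu(D_1<\lambda)+\frac1\lambda\int_U|\mathbb E\phi_n-D_1\phi|\,dv_g+\frac1\lambda\int_U|\phi_n-\mathbb E\phi_n|\,dv_g .$$
The first integral is at most $\iint K_1(p,q)|\phi(q)-\phi(p)|\,dv_g\,dv_g$. By (2.1) and Lemma 4.4, this is at most
$$c_m\int_0^1K(r)r^m\int_{SM}|\phi(\gamma_v(r))-\phi(\gamma_v(0))|\,\sigma(dv)\,dr\le\|\nabla\phi\|_1 .$$
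This proves (3.1).

As $D_1\le1$, changing one observation changes $\int_U|\phi_n-\mathbb E\phi_n|\,dv_g$ by at most $2/n$. The probability bound follows from the inequality of McDiarmid (1989), as in Loubes and Pelletier (2008).

To bound $\Delta_n$, split the kernel into its values above $x$ and its values at most $x$. The first part contributes at most $2Q(x)$. For the second, use the Cauchy–Schwarz inequality and
$$\mathbb E\int K_1(p,X)\min\{K_1(p,X),x\}\,v_g(dp)=\int_0^xQ(y)\,dy .$$
We obtain
$$\Delta_n\le2Q(x)+\Big(\frac1N\int_0^xQ(y)\,dy\Big)^{1/2}.\tag{4.5}$$

(a) Take $x=N^{m/d}$. By Theorem 3.1(a), the integral in (4.5) is at most $C\tau x^{1-1/m}$ if $d\ge3$. If $d=2$, it is at most $1+C\tau\log x$, because $Q\le1$. In both cases $\Delta_n\le C\tau\psi_d(N)$.

(b) If $d=2$, no splitting is needed: the Cauchy–Schwarz inequality and Theorem 3.1(c) give $\Delta_n^2\le C\tau/N$.

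If $d\ge3$, take $x=N^{m/(d+1)}$ and put $\Lambda=\log(n+N)$. Since $x\le N$ and $V\le n$, Theorem 3.1(b) gives $Q(y)\le C\tau\Lambda y^{-2/m}$ for $y\le x$. The integral in (4.5) is then at most $C\tau\Lambda x^{1-2/m}$ if $d\ge4$, and at most $C\tau\Lambda^2$ if $d=3$. In both cases $\Delta_n\le C\tau\Lambda N^{-2/(d+1)}$. □

### 4.5 Proof of Theorem 3.3

On the unit sphere, $\theta_p(q)=(\sin r/r)^m$ with $r=d_g(p,q)$, and $r/h\le a$. Consequently
$$K_h(p,q)\ge c\,s^{-m}\qquad\text{whenever }0<d_g(-p,q)\le s\le1.\tag{4.6}$$
In both examples below, $N$ is comparable to $n$.

(a) Integrating (4.6) over the ball of radius $s$ about $-p$ gives $Q(cs^{-m})\ge cs$ for $s\le1$. As $Q$ is nonincreasing, the tail bound follows.

Let $d\ge3$. With probability at least $c$, some $X_i$ lies within $n^{-1/d}$ of $-p$. So Lemma 4.6 applies with $\Sigma=M$, $\beta=c$ and $u=cn^{m/d}$.

Let $d=2$. Put $s_i=d_g(-p,X_i)$ and $Z_i=s_i^{-2}\mathbf 1\{n^{-1/2}\le s_i\le1\}$. Then $\mathbb EZ_i\ge c\log n$ and $\mathbb EZ_i^2\le Cn$. By Chebyshev's inequality, $\sum Z_i\ge cn\log n$ with probability at least $1/2$ when $n\ge C$. So Lemma 4.6 applies with $\Sigma=M$, $\beta=1/2$ and $u=c(n\log n)^{1/2}$.

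In both cases $u/n$ is comparable to $\psi_d(N)$, which proves (a).

(b) Take the manifold of Lemma 4.5 with $\rho=n^{-1/d}\le1/10$. For $s\ge\rho$, let $\mathcal C_s$ be the concentric open cap of radius $\pi/2-s$. Let $f$ be proportional to $\min\{1,d_g(\cdot,M\setminus\mathcal C_\rho)/\rho\}$. Then $c\le V\le C$, $\tau\le C$ and $f\le C$, and $f\ge c$ on $\mathcal C_{2\rho}$.

Two points of $\mathcal C_\rho$ are joined inside the cap by a great-circle arc of length less than $\pi\le i_0$. This arc is minimizing in $M$. Hence $K_h$ coincides with the spherical kernel on $\mathcal C_\rho\times\mathcal C_\rho$.

For $\rho\le s\le1/10$, the shell $\Sigma_s=\mathcal C_{2s}\setminus\mathcal C_{3s}$ has volume at least $cs$. Given $p\in\Sigma_s$, consider the point of $\partial\mathcal C_{3s}$ on the meridian opposite to $p$, and let $B_p$ be the ball of radius $s$ about it. Then $B_p\subset\mathcal C_{2s}$, and in the model sphere $B_p$ lies within distance $7s$ of $-p$. By (4.6),
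$$K_h(p,\cdot)\ge cs^{-m}\ \text{ on }B_p,\qquad\mu(B_p)\ge cs^d .$$
It follows that $Q(cs^{-m})\ge c\,s\cdot s^d\cdot s^{-m}=cs^2$. With the monotonicity of $Q$, this gives the tail bound.

Finally take $s=\rho$. The ball $B_p$ contains an observation with probability at least $c$. Lemma 4.6, with $\Sigma=\Sigma_\rho$ and $u=c\rho^{-m}$, bounds both errors below by $c\rho\cdot\rho^{-m}/n=cn^{-2/d}$. □

### 4.6 Proof of Proposition 3.4

On $\mathbb R^d/(2\pi\mathbb Z)^d$, with coordinates $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, consider
$$g=dx^2+w(x)^2dy^2+\|dz\|^2,\qquad w(x)=1+\sqrt{\sin^2x+k^{-4}}-k^{-2}.$$
We have $1\le w\le2$ and $w''\ge-1$. So the volume is at most $2(2\pi)^d$ and the sectional curvatures are at most $1$.

Along a geodesic, $w^2\dot y$ and $\dot z$ are constant, and $x$ is linear in time if they all vanish. Closed geodesics therefore have length at least $2\pi$. Klingenberg's lemma gives $\mathrm{inj}_g(M)\ge\pi$.

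Let $\mu$ be uniform on the closed geodesic $\{x=0,\ z=0\}$. Since $w(0)=1$ and $w''(0)=k^2$, two of its points at distance $r$ have $\theta=\sinh(kr)/(kr)$. The law of the sample and the distances within it do not depend on $k$.

As $k\to\infty$, almost surely $g_n(X)$ eventually equals the label of the nearest observation with positive weight, or $0$ if there is none. These predictions err with probability $3/8$ and $3/4$ respectively. Thus $\liminf_k\mathbb EL(g_n)\ge3/8$, whereas $L^\star=1/4$. □
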